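\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Uniform Convergence for Halfspaces to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kontorovich and Larsen determined the first-order uniform convergence rate of halfspaces up to a constant factor. We find the constant, and for fixed dimension also the next term. Consider halfspaces in $\R^d$, $d\ge2$, with risk in $[\tau,2\tau]$, where $C_d\ln n/n\le\tau\le c_d$. For the worst distribution, $n$ times the largest binary relative entropy between training error and risk has expectation
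\[
\lfloor d/2\rfloor\ln(1/\tau)+(d-\tfrac12)\ln\ln(1/\tau)+O_d(1).
\]
This follows from matching tail bounds. In the realizable case, $n$ times the error of the worst consistent halfspace is $\lfloor d/2\rfloor\ln n+(\lceil d/2\rceil-1)\ln\ln n+O_d(1)$ on average over a dyadic range of sample sizes. The leading constant $\lfloor d/2\rfloor$ remains exact when $d$ grows. The exceptional behavior of homogeneous halfspaces in the plane is the case in which this constant is zero.
\end{abstract}

\section{Introduction}
A halfspace is a classifier $h(x)=\sign(w^Tx+b)$, and it is homogeneous if $b=0$. Given a distribution $\cD$ on labeled examples and a training set $S\sim\cD^n$, write $\er_\cD(h)$ for the probability that $h$ errs (its risk) and $\er_S(h)$ for its frequency of errors on $S$. Uniform convergence bounds compare these two numbers for all $h$ at once. They thus apply to every algorithm that outputs a halfspace.

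General VC theory \cite{VC,LLS} shows that, with high probability, every consistent halfspace in $\R^d$ has risk $O(d\ln(n/d)/n)$. At a larger risk level $\tau$, it bounds the gap between the two errors by $O(\sqrt{\tau d\ln(e/\tau)/n})$. Kontorovich and Larsen recently showed that both orders of magnitude are attained.

\begin{theorem}[\cite{KL}]\label{thm:KL}
There is $c>0$ such that the following hold for $d\ge2$ and $n>d/c$, each with probability at least $c$ under a suitable distribution labeled by a halfspace in $\R^d$.
\begin{enumerate}
\item Some consistent halfspace has risk at least $cd\ln(n/d)/n$.
\item Given $d\ln(n/d)/(cn)<\tau<c$, some halfspace $h$ of risk $\tau$ has $\er_S(h)\in[\tau/2,2\tau]$ and $\er_\cD(h)-\er_S(h)\ge c\sqrt{\er_S(h)\,d\ln(e/\er_S(h))/n}$.
\end{enumerate}
\end{theorem}

They also found that the logarithms disappear for homogeneous halfspaces in $\R^2$ on any one dyadic band of risks, and that a term of order $\ln\ln n$ is the price for treating all bands together.

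These results leave a large factor undetermined. For even $d$, the proof of the first item gives the constant $1/144$, whereas the sharp general upper bound \cite{KPW} gives $1+o(1)$ for ranges with growth function of order $n^d$. We ask for the true constant, and then for the term that follows it. The answers depend on the parity of $d$, and they place the planar phenomenon in a formula valid in every dimension.

\subsection{Our Contributions}
Throughout, $m=\lfloor d/2\rfloor$, $\sign(0)=1$, and coefficient vectors are nonzero. We prove upper bounds for homogeneous halfspaces in $\R^{d+1}$ with arbitrary labels. We prove lower bounds for inhomogeneous halfspaces in $\R^d$ with all labels $+1$. By the embedding $x\mapsto(x,1)$, \emph{all results hold for both classes}. In particular, homogeneous halfspaces in the plane are the case $d=1$.

To state exact constants we use the binary relative entropy $\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For small $p$, it is close to $p$ if $q=0$ and close to $(p-q)^2/(2p)$ if $q/p$ is near $1$. For a sign $\sigma$, let $\kl_\sigma(q\|p)$ equal $\kl(q\|p)$ if $\sigma(p-q)>0$, and $0$ otherwise. Define
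\[
U^\sigma_\tau=\sup_{h:\ \er_\cD(h)\in[\tau,2\tau]}n\kl_\sigma(\er_S(h)\|\er_\cD(h)),\qquad
U_\tau=\max_\sigma U^\sigma_\tau,\qquad
W_n=\sup_{h:\ \er_S(h)=0}\er_\cD(h),
\]
with $\sup\emptyset=0$. Thus $U_\tau^+$ measures overfitting. Our main result gives the worst-case tail of the deviation, including its polynomial factor.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there are $c_d,C_d>0$ such that the following holds. Let $n\ge2$, $C_d\ln n/n\le\tau\le c_d$ and $1\le u\le c_dn\tau$, and put
\[
\Lambda(u)=\tau^{-\lfloor d/2\rfloor}\,u^{d-1/2}\,e^{-u}.
\]
Then
\[
c_d\min\{1,\Lambda(u)\}\le\sup_\cD\Pr(U_\tau^+\ge u)\le\sup_\cD\Pr(U_\tau\ge u)\le C_d\min\{1,\Lambda(u)\}.
\]
For $d\ge2$, both $\sup_\cD\E U_\tau^+$ and $\sup_\cD\E U_\tau$ equal
\[
\lfloor d/2\rfloor\ln(1/\tau)+(d-\tfrac12)\ln\ln(1/\tau)+O_d(1).
\]
\end{theorem}

The multiplicative uncertainty in Theorem~\ref{thm:KL} is thereby reduced to an additive constant. The next theorem treats consistent hypotheses. Its suprema range over distributions labeled by a halfspace.

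\begin{theorem}\label{thm:real}
For $d\ge2$ and $n\ge C_d$,
\[
m\ln n+(\lceil d/2\rceil-1)\ln\ln n-C_d\le\sup_\cD\E[nW_n]\le m\ln n+\lceil d/2\rceil\ln\ln n+C_d .
\]
The lower bound is exact on average over the sample size:
\[
\sup_\cD\frac1n\sum_{k=n}^{2n-1}\E[kW_k]=m\ln n+(\lceil d/2\rceil-1)\ln\ln n+O_d(1).
\]
\end{theorem}

For an individual $n$ a gap of one $\ln\ln n$ remains, which we do not close. The constants above depend on $d$, while those of Theorem~\ref{thm:KL} do not. We therefore also prove that the leading term is exact uniformly in $d$. Let $\cD_d^\circ$ be uniform on the union of the unit circles in $m$ orthogonal coordinate planes, with all labels $+1$.

\begin{theorem}\label{thm:growing}
There is an absolute constant $C$ such that the following holds for all $d\ge2$. Let either
\begin{enumerate}
\item $X=nW_n$ and $L=\ln(n/d)$, where $n\ge Cd$; or
\item $X=U_\tau^+$ and $L=\ln(1/\tau)$, where $\tau\le1/C$ and $n\tau\ge CdL$.
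\end{enumerate}
Under every distribution, $X\le mL+Cd\ln L$ with probability at least $1-L^{-d}$. Under $\cD_d^\circ$, we have $X\ge mL-Cd\ln L$ with probability at least $1-e^{-L}$.
\end{theorem}

So the optimal constant in the first item of Theorem~\ref{thm:KL} is $m/d+o(1)$ as $n/d\to\infty$. In the second item, taken over a band, it is $\sqrt{2m/d}+o(1)$ as $\tau\to0$ and $n\tau/(d\ln(1/\tau))\to\infty$. One distribution attains these constants for all $n$ and $\tau$, with probability tending to one. Finally, we combine the bands.

\begin{corollary}\label{cor:all}
Let $d\ge1$ and $\delta\in(0,1)$. For any $\cD$, with probability at least $1-\delta$, every $h$ with $p:=\min\{\er_\cD(h),1-\er_\cD(h)\}>0$ satisfies
\[
n\kl(\er_S(h)\|\er_\cD(h))\le m\ln\frac1p+\ln\frac1\delta+(d+2)\ln\ln\frac e{p\delta}+C_d .
\]
For homogeneous halfspaces in $\R^2$, any $\cD$, $n\ge2$ and $u\ge1$,
\[
\Pr\Big(\sup_h n\kl(\er_S(h)\|\er_\cD(h))>u\Big)\le C(\sqrt u\ln n+u^2)e^{-u}.
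\]
\end{corollary}

At fixed confidence, the planar overhead of \cite{KL} is thus at most $\ln\ln n+\frac12\ln\ln\ln n+O(1)$. For the two-sided deviation this is optimal. Indeed, if $F_n$ is the uniform empirical distribution function, then $n\sup_{0<t<1}\kl(F_n(t)\|t)-\ln\ln n-\frac12\ln\ln\ln n$ converges in distribution. This limit theorem is due to Berk and Jones and to Wellner and Koltchinskii; see \cite[Theorem 3.1]{JW}.

\subsection{Related Work}
\paragraph{Sharp VC bounds.}
Koml\'os, Pach and Woeginger \cite{KPW} obtained the optimal constant for $\varepsilon$-nets of general VC classes using a long ghost sample, a device we borrow in Section~\ref{sec:growUB}. B\'ar\'any et al.\ \cite[Section 3.3]{BFGHR} apply their bound to halfspaces; for constant labels and fixed $d$ it gives $nW_n\le(d+o(1))\ln n$. Talagrand \cite{Tal} proved tail bounds with a factor of the form $u^{d-1/2}$ for the \emph{unnormalized} deviation of classes with polynomial entropy. The upper bound in Theorem~\ref{thm:main} is a counterpart for small risks and relative deviations.

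\paragraph{Shallow levels in arrangements.}
The exponent $\lfloor d/2\rfloor$ comes from the Upper Bound Theorem for polytopes, through the Clarkson--Shor bound \cite{CS} and Matou\v sek's shallow cuttings \cite{Mat}. Related shallow packing bounds appear in \cite{Ezra,KZ}, and brackets for halfspaces in \cite{BKMS}. For fixed $d$, the leading term of the realizable upper bound is within reach of the classical sampling arguments of \cite{CS}, and we do not regard it as the main novelty.

\paragraph{Lower bound constructions.}
The orthogonal circles are taken from \cite{KL}, which credits a similar construction to Zhivotovskiy and Hanneke \cite{ZH}. Our $\cD_d^\circ$ is the continuous version. For the second-order terms we add many light \emph{tags} between the circles. They weaken the dependence between halfspaces that share an arc, enough for a truncated second moment argument to succeed. Terms of the form $\ln n+a\ln\ln n$ are familiar from Janson's work on maximal spacings of uniform points \cite{Jan}.

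\section{Upper Bounds}
We identify a halfspace with its \emph{error set} $A$ of labeled examples. We write $\mu(A)$ for the mass of a set and $N(A)$ for the number of training examples in it. Constants $c,C$ may change between occurrences and may depend on $d$, unless called absolute.

Until Section~\ref{sec:growUB}, we use the following reduction to finite lists. Draw $T\sim\cD^M$ and form $S$ from $n$ independent uniform indices of $T$. The law of $S$ is within $n^2/M$ of $\cD^n$ in total variation. By the VC theorem, $\sup_h|\er_T(h)-\er_\cD(h)|\to0$ in probability as $M\to\infty$. Hence bounds on $\E W_n$, or on averages of these expectations, need only be proved when $\mu$ is uniform on the indices of a long list. The same holds for tail bounds on $U_\tau$, $\tau\le1/4$, provided we widen the band to $[0.9\tau,2.1\tau]$ and replace $u$ by $u-1$. Here we use that $\kl_\sigma$ is uniformly continuous on $[0,1]\times[\tau/2,3\tau]$.

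We may also assume general position. For vectors $v_1,\dots,v_M\in\R^{d+1}$ in general position, call
\[
\{A_w:\ w^Tv_i\ne0\text{ for all }i\},\qquad A_w=\{i:w^Tv_i<0\},
\]
a \emph{generic family}. The error sets on any list $(x_i,y_i)_{i\le M}$ lie in a union of $2(d+1)$ generic families. To see this, fix a normal $w$ for each error set, and a signed coordinate vector $e$ with $w^Te>0$. For small $\xi>0$, the numbers $w^Ty_i(x_i+\xi e)$ are nonzero, and negative exactly on the errors. These finitely many strict inequalities survive a small perturbation of the vectors $y_i(x_i+\xi e)$.

An \emph{$\eta$-bracket} is a pair $A^-\subseteq A^+$ with $\mu(A^+\setminus A^-)\le\eta$. It covers the sets between its two ends.

\begin{lemma}[Shallow brackets]\label{lem:br}
On a list of length $M$, and for $1/M\le\eta\le\tau\le1$, the error sets of mass at most $3\tau$ are covered by $C\tau^{-m}(\tau/\eta)^d$ many $\eta$-brackets.
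\end{lemma}
\begin{proof}
The shallow cutting theorem \cite{Mat} states the following. Given $M$ nonvertical hyperplanes in general position in $\R^d$, $k\le M$ and $1\le r\le M$, the points with at most $k$ hyperplanes below them can be covered by $O_d(r^{m}(1+kr/M)^{d-m})$ possibly unbounded simplices, the interior of each meeting at most $M/r$ hyperplanes. (For $d=1$ this is immediate.)

Consider one generic family and fix $w_0$ with $\mu(A_{w_0})\le3\tau$, if there is one. Choose otherwise generic linear coordinates in which $w_0=(0,\dots,0,-1)$. Every set of the family is $A_w$ for some $w=(\pm1,w')$. In each of these two copies of $\R^d$, the equations $w^Tv_i=0$ define nonvertical hyperplanes. The $i$th passes below $w'$ exactly when $i\in A_w\triangle A_{w_0}$. So if $\mu(A_w)\le3\tau$, at most $6\tau M$ hyperplanes pass below $w'$.

Apply the theorem with $r=1/\eta$. We can move $w'$ into the interior of a simplex without changing $A_w$. On that interior, only the indices of crossing hyperplanes can enter or leave $A_w$. Each simplex therefore gives one $\eta$-bracket.
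\end{proof}

\subsection{Realizable Case}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:real}]
Let $t\ge2$ and $\tau_i=2^{i-1}t/n$ for $i\ge0$. By Lemma~\ref{lem:br}, the error sets with mass in $(\tau_i,2\tau_i]$ are covered by at most $Cn^m(2^it)^{d-m}$ brackets of width $1/n$. We may assume each has $p:=\mu(A^+)>\tau_i$. A sample of size $k\in[n,2n)$ misses $A^-$ with probability at most $e^{2-kp}$. If $kW_k>t$, then $W_k>\tau_0$. Summing over all $i$ and all brackets gives
\[
\E(kW_k-t)_+\le e^2\sum_i\sum_{\text{brackets}}(kp-t)_+e^{-kp}.
\]
We have $xe^{-x}\le e^{-x/2}$ and $kp-t\ge(2^{i-1}-1)t$. So each summand is at most
\[
Ce^{-t}e^{-2^i/8}\cdot 1\{kp>t\}e^{-(kp-t)/4}.
\]
The last factor is at most $1$, which gives $\E(kW_k-t)_+\le Cn^mt^{d-m}e^{-t}$. This is $O_d(1)$ for $t=m\ln n+(d-m)\ln\ln n$.

The average of the last factor over $k\in[n,2n)$ is at most $C/(np)\le C/t$, by summing a geometric series. Thus the average of $\E(kW_k-t)_+$ is at most $Cn^mt^{d-m-1}e^{-t}$. This is $O_d(1)$ for $t=m\ln n+(d-m-1)\ln\ln n$.
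\end{proof}

\subsection{Agnostic Case}\label{sec:agUB}
We start with estimates for one set and for a pair of sets. They hold for any probability measure $\mu$, with absolute constants. Fix a sign $\sigma$, $\tau\le1/4$ and $u\ge1$, and put
\[
\lambda=\sqrt{u/(n\tau)},\qquad\psi(u)=u^{-1/2}e^{-u}.
\]
Suppose $\lambda\le\lambda_0$, a small absolute constant. For $p\in[\tau/2,3\tau]$, let $q=q(p)$ solve $n\kl_\sigma(q\|p)=u$. Put $r=1-q/p$ and $\ell=\sigma\ln\frac{p(1-q)}{q(1-p)}$. Taylor expansion gives
\[
\kl(q\|p)=\frac{pr^2(1+O(r))}{2(1-p)},\qquad
\sigma\ell=\frac r{1-p}+\frac{r^2(1-2p)}{2(1-p)^2}+O(r^3).
\]
Implicit differentiation gives $q'(p)=r/((1-p)\sigma\ell)$. Therefore
\begin{equation}\label{eq:taylor}
\sigma r=(1+O(\lambda))\sqrt{\frac{2u(1-p)}{np}},\qquad \ell\asymp\lambda,\qquad
q'(p)=1-\frac r2\cdot\frac{1-2p}{1-p}+O(\lambda^2).
\end{equation}
For a set $A$ of mass $p$, define its \emph{overshoot}
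\[
Z(A)=\sigma\big(nq(p)-N(A)\big).
\]
Then $Z(A)\ge0$ if and only if $n\kl_\sigma(N(A)/n\,\|\,p)\ge u$.

\begin{lemma}\label{lem:bin}
Let $A,B$ have masses in $[\tau/2,3\tau]$, let $\mu(A\triangle B)\le\eta$, and let $\ell$ be the value for $A$. Then
\begin{enumerate}
\item[(a)] $\Pr(Z(A)\ge0)\ge c\psi(u)$, and $\Pr(Z(A)\ge-x)\le e^{-u+\ell x}$ for $x\ge0$;
\item[(b)] $\E\big[e^{\ell|Z(A)|/2}\,1\{Z(A)\ge-2/\lambda\}\big]\le C\psi(u)$;
\item[(c)] $\ln\E\big[e^{s(Z(A)-Z(B))}\mid Z(A)=z\big]\le C\eta\,(ns\lambda+ns^2+s|z|/\tau)$ for $0\le s\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=\mu(A)$. Comparing binomial probabilities yields the identity
\[
\Pr(Z(A)=z)=e^{-u-\ell z}\,\Pr(\Bin(n,q)=nq-\sigma z).
\]
By Stirling's formula, the last factor is always at most $C/\sqrt{n\tau}$, and it is at least $c/\sqrt{n\tau}$ when $|z|\le1/\lambda\le\sqrt{n\tau}$. The values of $z$ have unit spacing, $\ell\asymp\lambda$ and $\lambda\sqrt{n\tau}=\sqrt u$. Summing over $z$ proves (a) and (b).

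For (c), let $a=\mu(A\setminus B)$ and $b=\mu(B\setminus A)$. For some $\xi$ between $\mu(A)$ and $\mu(B)$,
\begin{equation}\label{eq:inc}
\sigma(Z(B)-Z(A))=nq'(\xi)(b-a)+N(A\setminus B)-N(B\setminus A).
\end{equation}
Given $N(A)=k$, the two counts are independent, with laws $\Bin(k,a/p)$ and $\Bin(n-k,b/(1-p))$. Also $|k-np|\le C\lambda n\tau+|z|$ and $q'(\xi)=1+O(\lambda)$. So the conditional mean of \eqref{eq:inc} is $O(\eta(n\lambda+|z|/\tau))$, and the two counts have total mean $O(\eta(n+|z|/\tau))$. Now use that every binomial variable $X$ satisfies
\begin{equation}\label{eq:mgf}
\ln\E e^{s(X-\E X)}\le(e^s-1-s)\E X\le s^2\,\E X\qquad(|s|\le1).
\end{equation}
This proves (c).
\end{proof}

\begin{lemma}[Tail on a band]\label{lem:band}
For every $\cD$, $\tau\le1/4$ and $u\ge1$, we have $\Pr(U_\tau\ge u)\le C\tau^{-m}u^de^{-u}$. If $u\le\lambda_0^2n\tau$, then $\Pr(U_\tau\ge u)\le C\Lambda(u)$.
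\end{lemma}
\begin{proof}
Both bounds are trivial for $u\le2$, and otherwise change by a constant factor when $u$ is replaced by $u-1$. So we may work on a list, with the band $[0.9\tau,2.1\tau]$ and a fixed sign $\sigma$.

Let $\eta_j=c_12^{-j}\tau/u$ for a small absolute $c_1$. Cover the error sets in the band by $\eta_j$-brackets, discarding unused brackets. Let $\cF_j$ consist of their lower ends if $\sigma=+1$, and of their upper ends if $\sigma=-1$. These sets have masses in $[\tau/2,3\tau]$, and
\[
|\cF_j|\le C\tau^{-m}u^d2^{jd}.
\]
Every set $A$ in the band has a representative $A'\in\cF_j$ with $\mu(A\triangle A')\le\eta_j$ and $\sigma N(A')\le\sigma N(A)$.

\medskip\noindent\textbf{Case 1: $\lambda\le\lambda_0$.}
Let $J=\lceil\log_2(1/\lambda)\rceil$. For $1\le j\le J$, assign to each set in $\cF_j$ a fixed parent in $\cF_{j-1}$ within distance $\eta_j+\eta_{j-1}=3\eta_j$. Define the increasing thresholds
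\[
z_j=-(1+2^{-j/4})/\lambda .
\]
Suppose $Z(A)\ge0$ for a set in the band. Its representative in $\cF_J$ has overshoot at least $-2n\eta_J\ge-1/\lambda\ge z_J$. Follow the chain of parents. Either some set in $\cF_0$ has overshoot at least $z_0$, or for some $j\ge1$ a set $A'\in\cF_j$ and its parent $B$ satisfy
\begin{equation}\label{eq:cross}
Z(A')\ge z_j\quad\text{and}\quad Z(B)<z_{j-1}.
\end{equation}
By Lemma~\ref{lem:bin}(b), the first alternative has probability at most $C|\cF_0|\psi(u)$.

For the second, fix $A'$ and take $s=\lambda2^{j/2}\le\sqrt{2\lambda}\le1$. If $c_1$ is small enough, the bound in Lemma~\ref{lem:bin}(c) is at most $1+\ell|z|/2$. Markov's inequality conditional on $Z(A')$, followed by Lemma~\ref{lem:bin}(b), bounds the probability of \eqref{eq:cross} by
\[
C\psi(u)e^{-s(z_j-z_{j-1})}=C\psi(u)\exp\big(-(2^{1/4}-1)2^{j/4}\big).
\]
Since $\sum_j2^{jd}\exp(-(2^{1/4}-1)2^{j/4})<\infty$, a union bound gives $C\tau^{-m}u^d\psi(u)=C\Lambda(u)$.

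\medskip\noindent\textbf{Case 2: $\lambda>\lambda_0$.}
Suppose a set $A$ in the band has $n\kl_\sigma(N(A)/n\,\|\,\mu(A))\ge u$. Choose $q_0$ between $\mu(A)$ and $N(A)/n$ with $n\kl_\sigma(q_0\|\mu(A))=u$. The inequality $\kl(q\|p)\ge(q-p)^2/(2\max\{p,q\})$ gives $q_0\le C(\tau+u/n)\le Cu/n$. Since $\partial_p\kl(q_0\|p)=(p-q_0)/(p(1-p))$, the function $p\mapsto n\kl_\sigma(q_0\|p)$ is $(Cu/\tau)$-Lipschitz on $[\tau/2,3\tau]$. The representative $A'\in\cF_0$ thus satisfies
\[
n\kl_\sigma(N(A')/n\,\|\,\mu(A'))\ge n\kl_\sigma(q_0\|\mu(A'))\ge u-C .
\]
Chernoff's bound and a union bound give probability at most $|\cF_0|e^{C-u}$.
\end{proof}

This proves the upper tail bound in Theorem~\ref{thm:main}. For the expectation when $d\ge2$, put
\begin{equation}\label{eq:ustar}
u_*=m\ln(1/\tau)+(d-\tfrac12)\ln\ln(1/\tau).
\end{equation}
The assumptions ensure $2u_*\le\lambda_0^2n\tau$. Integrate the second bound of Lemma~\ref{lem:band} over $[u_*,2u_*]$ and the first over $[2u_*,\infty)$. Both integrals are $O_d(1)$, so $\E U_\tau\le u_*+O_d(1)$.

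\subsection{All Risks via a Dyadic Union Bound}
\begin{proof}[Proof of Corollary~\ref{cor:all}]
Flipping the labels replaces both errors by their complements and preserves $\kl$. So it suffices to treat risks at most $1/2$. For $i\ge2$, let $\tau_i=2^{-i}$, $L_i=\ln(e/(\tau_i\delta))$ and
\[
u_i=m\ln(1/\tau_i)+\ln(1/\delta)+(d+2)\ln L_i+C_1.
\]
For $C_1$ large in terms of $d$, Lemma~\ref{lem:band} gives $\Pr(U_{\tau_i}\ge u_i)\le\delta/(2i^2)$. Summing over $i$ proves the first claim.

Now let $d=1$, and let $\tau_0$ be a power of two in $(e^{-u}/(2n),e^{-u}/n]$. Among the dyadic bands above $\tau_0$, at most $\log_2n$ have $u\le\lambda_0^2n\tau$, and each contributes $C\sqrt u\,e^{-u}$. The other $O(u)$ bands contribute $Cue^{-u}$ each. On a list, Lemma~\ref{lem:br} with $\eta=\tau=\tau_0$ shows that the union of all error sets of mass at most $3\tau_0$ has mass $O(\tau_0)$. By the reduction to lists, except with probability $Cn\tau_0\le Ce^{-u}$, every $h$ with $\er_\cD(h)\le\tau_0$ has $\er_S(h)=0$. For such $h$, $n\kl(0\|\er_\cD(h))\le2n\tau_0<1$.
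\end{proof}

\subsection{Growing Dimension}\label{sec:growUB}
All constants in this subsection are absolute. We replace cuttings by the Clarkson--Shor argument \cite{CS}, keeping track of $d$.

\begin{lemma}\label{lem:count}
On a list of $s>d$ examples, and for real $k\ge d$, there are at most $C^d(s/k)^m(k/d)^d$ error sets of size at most $k$.
\end{lemma}
\begin{proof}
It suffices to treat one generic family. Each set corresponds to a pointed cone of vectors $w$. An extreme ray of that cone makes exactly $d$ of the constraints $w^Tv_i\ge0$ tight and violates at most $k$. Each ray borders $2^d$ cones, so it suffices to count such rays.

Keep each constraint independently with probability $\rho=d/(2k)$. With probability at least $\rho^d(1-\rho)^k\ge(\rho/e)^d$, a given ray retains all its tight constraints and none that it violates. If $j$ constraints are kept, at most $2\binom jm$ rays survive in this way. This is clear for $j\le d$. For $j>d$, the survivors are vertices of a simple $d$-polytope with at most $j$ facets, and we use Seidel's argument \cite{Sei}. In a generic direction, every vertex has $\lceil d/2\rceil$ edges all going up or all going down. It is therefore the bottom or top vertex of a face cut out by $m$ facets.

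The number of rays is thus at most $2(e/\rho)^d\binom sm\rho^m$, which is at most $C^d(s/k)^m(k/d)^d$.
\end{proof}

We also use the theorem of Li, Long and Srinivasan \cite{LLS}. For a class of VC-dimension $V$ and $\alpha,\eta,\delta\in(0,1/2]$, a sample of size $n\ge C(V\ln(1/\eta)+\ln(1/\delta))/(\alpha^2\eta)$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:LLS}
|N(F)/n-\mu(F)|\le\alpha\max\{\eta,\mu(F)\}\quad\text{for all $F$ in the class.}
\end{equation}
We apply it to the error sets together with their pairwise differences and symmetric differences, so $V=O(d)$.

\begin{lemma}\label{lem:grow}
Let $\tau\le1/4$, $u\ge d$ and $v=u/d+\ln(1/\tau)$. For every $\cD$, $\Pr(U_\tau^+>u)\le(Cv^4)^d\tau^{-m}e^{-u}$.
\end{lemma}
\begin{proof}
Since $U_\tau^+\le-n\ln(1-2\tau)\le3n\tau$, assume $n\tau\ge u/3$. Let $C_1$ be a large constant.

\medskip\noindent\textbf{Case 1: $n\tau\le C_1dv^3$.}
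Extend $S$ to an i.i.d.\ list $T$ of length $s=\lceil16v\rceil n$, and put $\alpha=n/s$. Suppose $h$ witnesses $U_\tau^+>u$, with risk $p$ and training error $q$. A binomial variable is at least the floor of its mean with probability at least $1/2$. Together with Markov's inequality, this shows that with probability at least $1/4$ over the new examples,
\[
p':=p-\alpha(p-q)-\alpha/n\le\er_T(h)\le8\tau .
\]
Here $p'\ge\tau/2$. From $\kl_+(q\|y)\ge(y-q)_+^2/(2y)$ and the formula for $\partial_y\kl$, the function $y\mapsto\sqrt{\kl_+(q\|y)}$ is $(2/\sqrt\tau)$-Lipschitz on $[\tau/2,2\tau]$. Also $p-q\le2\sqrt{\tau\kl_+(q\|p)}$. Hence
\[
\sqrt{n\kl_+(q\|p')}\ge(1-4\alpha)\sqrt u-2\alpha/\sqrt{n\tau}\ge(1-8\alpha)\sqrt u,
\]
and so $n\kl_+(\er_S(h)\|\er_T(h))\ge u-16\alpha u\ge u-d$.

Given $T$ up to order, $S$ is a sample without replacement, to which Chernoff's bound applies \cite{Hoe}. Each error set on $T$ thus satisfies the last inequality with probability at most $e^{d-u}$. Lemma~\ref{lem:count} with $k=8\tau s\le Cdv^4$ completes this case.

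\medskip\noindent\textbf{Case 2: $n\tau>C_1dv^3$.}
Now $\lambda\le\lambda_0$. Let $\eta=\tau/v^2$, so that $\ln(1/\eta)\le3v$. Take a maximal family $\cF$ of error sets in the band with pairwise distances greater than $\eta$. By \eqref{eq:LLS} with $\alpha=\delta=1/2$, there is a list of length $s=\lceil Cdv/\eta\rceil$ on which these sets are distinct and have size at most $3\tau s$. Lemma~\ref{lem:count} gives $|\cF|\le(Cv^3)^d\tau^{-m}$.

Except with probability $e^{-u}$, the sample $S$ satisfies \eqref{eq:LLS} with $\alpha=\sqrt{Cdv/(n\eta)}\le1/2$. Suppose it does, and that $Z(A)\ge0$ for a set in the band, with $\sigma=+1$. Choose $B\in\cF$ within distance $\eta$ of $A$. By \eqref{eq:taylor} and \eqref{eq:inc},
\[
\lambda Z(B)\ge-C\lambda^2n\eta-2\lambda\alpha n\eta\ge-Cu/v^2-C\sqrt{du/v}\ge-Cd .
\]
By Lemma~\ref{lem:bin}(a), this has probability at most $e^{Cd-u}$ for each $B$. Sum over $\cF$.
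\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:growing}]
Take $u=mL+C_2d\ln L$ with $C_2$ large. For $U_\tau^+$, apply Lemma~\ref{lem:grow}, noting that $v\le(2+C_2)L$.

For $W_n$, \eqref{eq:LLS} gives $\Pr(W_n>1/4)\le e^{-cn}\le L^{-d}/2$. If $u/n<W_n\le1/4$, then $U^+_{\tau_i}>2^iu$ for some $i\ge0$ with $\tau_i=2^iu/n\le1/4$. Since $\tau_i\ge e^{-L}$, Lemma~\ref{lem:grow} bounds the probability of this by
\[
\big(C(2+C_2)^4L^4\big)^de^{mL-u}\sum_{i\ge0}2^{4id}e^{-(2^i-1)u}\le L^{-d}/2 .
\]
Here the sum is at most $2$ because $u\ge4d$.
\end{proof}

\section{Lower Bounds}
Let $d\ge2$ and write $\R^d=(\R^2)^m\times\R^{d-2m}$. Put $e(\phi)=(\cos\phi,\sin\phi)$. For $\kappa>0$ small in terms of $d$, let
\[
K=\lceil\kappa^{-1/(2m)}\rceil,\qquad\beta=\frac1{\sqrt m\,K},\qquad\omega_i=\frac{2\pi i}K .
\]
The distribution $\cD_\kappa$ gives every point the label $+1$ and has three parts.
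\begin{itemize}
\item On the unit circle of each of the $m$ planes there are $K$ \emph{sectors} $\{e(\phi):|\phi-\omega_i|\le\beta\}$. Each carries mass $1/(2mK)$, spread uniformly.
\item For $I\in[K]^m$, let $z_I=(e(\omega_{I_1}),\dots,e(\omega_{I_m}))/(m\cos\beta)$. For even $d$, the \emph{tag} $T_I$ is an atom of mass $\kappa$ at $z_I$. For odd $d$, it is the segment $\{z_I\}\times[0,1]$ with mass $2\kappa$, spread uniformly.
\item The tags have total mass $O_d(\sqrt\kappa)<1/2$. The remaining mass is at the origin.
\end{itemize}

\begin{lemma}\label{lem:support}
Fix $J\in[K]^m$, and for each $j$ a nonempty open arc in sector $J_j$ of circle $j$. Some open halfspace meets the support exactly in these arcs and the tag $T_J$. For odd $d$, we may replace $T_J$ by $\{z_J\}\times[0,t)$ for any $t\in(0,1]$.
\end{lemma}
\begin{proof}
Let arc $j$ have center $\phi_j$ and half-width $\alpha_j\in(0,\beta]$. For $x$ with planar components $x^{(1)},\dots,x^{(m)}$, set
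\[
g(x)=\sum_{j=1}^m\frac{e(\phi_j)^Tx^{(j)}}{\cos\alpha_j}.
\]
The halfspace $\{g>1\}$ cuts exactly the chosen arc from each circle and excludes the origin. Since $|\phi_j-\omega_{J_j}|\le\beta$ and $\cos\alpha_j<1$, we have $g(z_J)>1$. If $I_j\ne J_j$, the angular distance from $\phi_j$ to $\omega_{I_j}$ is at least $\pi/K$, and its cosine is at most $1-2/K^2$. So for $I\ne J$,
\[
g(z_I)\le\frac{m-2/K^2}{m\cos^2\beta}=\frac{1-2\beta^2}{\cos^2\beta}<1 .
\]
For odd $d$, subtracting $(g(z_J)-1)x_d/t$ from $g$ cuts $T_J$ at height $t$ and changes nothing else.
\end{proof}

We next define a finite family $\cF(p,u)$ of error sets, for $u\ge1$ and $p\in[4m\kappa,16m\kappa]$. Put $\theta=\kappa/p\in[\frac1{16m},\frac1{4m}]$. In each sector, choose $R=\lfloor1/(4Kp)\rfloor$ disjoint open arcs of mass $2p/m$, called \emph{slots}. A \emph{cell} is a choice of one slot on each circle. There are $(KR)^m\asymp p^{-m}$ cells, and the sectors of a cell determine its tag.

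The \emph{central set} of a cell consists of the middle arc of mass $(1-\theta)p/m$ in each of its slots, together with its tag (the lower half of the tag if $d$ is odd). This set has mass $p$. It has exactly $d$ movable endpoints: two for each arc, and one on the tag if $d$ is odd.

Let $\varepsilon>0$ be small in terms of $d$. For $t\in\mathbb Z^d$ with $\|t\|_\infty\le\varepsilon u$, obtain $A_t$ by moving the $j$th endpoint outward by the signed mass $t_jp/u$. The family $\cF(p,u)$ consists of these sets for all cells. They are error sets by Lemma~\ref{lem:support}. Within one cell,
\begin{equation}\label{eq:cell}
\mu(A_t)=p+\frac pu\sum_jt_j,\qquad\mu(A_t\triangle A_{t'})=\frac pu\|t-t'\|_1 .
\end{equation}
Write $A\sim B$ if the cells of $A$ and $B$ are different but share a slot or their tag. Sets from different cells are otherwise disjoint. For $A\sim B$, let $f(A,B)$ be the fraction of the mass of one central set that lies outside the other. Then
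\begin{equation}\label{eq:f}
\mu(B\setminus A)=(f(A,B)+O_d(\varepsilon))\,p .
\end{equation}
The purpose of the tags is the following estimate.

\begin{lemma}\label{lem:nb}
Let $\gamma=1/(16m^2)$ and $u\ge(1-\gamma/2)m\ln(1/p)$. Every $A\in\cF(p,u)$ satisfies
\[
\sum_{B\sim A}e^{-u(f(A,B)-\gamma/4)}\le C .
\]
\end{lemma}
\begin{proof}
Group the cells by the number $s\le m-1$ of slots they share with the cell of $A$, and by whether they share its tag.

If the tag is shared, then $mf=(1-\theta)(m-s)$. There are at most $CR^{m-s}\le Cp^{-(m-s)(1-1/(2m))}$ such cells, and $(m-s)(1-\frac1{2m})\le mf-\frac1{4m}$.

If the tag is not shared, then $s\ge1$ and $mf=m-s+\theta s$. There are at most $Cp^{-(m-s)}$ such cells, and $m-s\le mf-\frac1{16m}$.

In both cases $\gamma\le f\le1$, and the number of cells is at most
\[
Cp^{-m(f-\gamma)}\le Ce^{u(f-\gamma)/(1-\gamma/2)}\le Ce^{u(f-\gamma/2)}.
\]
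There are at most $2m$ groups, and each cell has at most $Cu^d$ sets. So the sum is at most $Cu^de^{-\gamma u/4}\le C$.
\end{proof}

We use Mallows' inequality \cite{Mal}: for disjoint sets $A_i$,
\begin{equation}\label{eq:Mal}
\Pr(N(A_i)\le k_i\text{ for all }i)\le\prod_i\Pr(N(A_i)\le k_i).
\end{equation}

\begin{lemma}\label{lem:second}
For $A$ in a finite family, let $E_A=\{N(A)\le k_A\}$, and put $\Sigma=\sum_A\Pr(E_A)>0$. Suppose that for some $\zeta\in[0,1)$ there are events $E'_A\subseteq E_A$ with
\[
\Pr(E'_A)\ge(1-\zeta)\Pr(E_A),\qquad\sum_{B:\,B\cap A\ne\emptyset}\Pr(E'_A\cap E_B)\le C\,\Pr(E_A).
\]
Then $\Pr(\bigcup_AE_A)\ge(1-\zeta)^2\,\Sigma/(\Sigma+C)\ge1-2\zeta-C/\Sigma$.
\end{lemma}
\begin{proof}
Let $Y=\sum_A1\{E'_A\}$. Then $\E Y\ge(1-\zeta)\Sigma$. Applying \eqref{eq:Mal} to the disjoint pairs gives $\E Y^2\le C\Sigma+\Sigma^2$. Finally, $\Pr(Y>0)\ge(\E Y)^2/\E Y^2$.
\end{proof}

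\subsection{Realizable Case}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:real}]
We use $\cD_\kappa$ with $\kappa=\ln n/(10n)$ for every sample size $k\in[n,2n)$. Let
\[
u_0=(1-\gamma/2)m\ln k,\qquad u_1=m\ln k+(d-m-1)\ln\ln k .
\]
Take $u\in[u_0,u_1]$ and $p=u/k$. For large $n$, we have $p\in[4m\kappa,16m\kappa]$ and Lemma~\ref{lem:nb} applies. Keep only the sets of $\cF(p,u)$ with $\sum_jt_j=0$. They have mass $p$, and there are at least $cp^{-m}u^{d-1}$ of them. Let $E_A=E'_A=\{N(A)=0\}$. Since $kp^2\le1$,
\[
\Sigma\ge cp^{-m}u^{d-1}(1-p)^k\ge ck^mu^{d-m-1}e^{-u}\ge ce^{u_1-u}.
\]
Also $\Pr(E_B\mid E_A)\le e^{-k\mu(B\setminus A)}$. Within a cell this bound is $e^{-\|t-t'\|_1/2}$ by \eqref{eq:cell}, which has bounded sum over $t'$. The sum over $B\sim A$ is bounded by \eqref{eq:f} and Lemma~\ref{lem:nb}, once $\varepsilon$ is small. Lemma~\ref{lem:second} now gives $\Pr(kW_k<u)\le Ce^{u-u_1}$. Integrating,
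\[
\E(u_1-kW_k)_+\le C+Cu_0e^{u_0-u_1}\le C .
\]
So $\E[kW_k]\ge m\ln n+(d-m-1)\ln\ln n-C$ for all $k\in[n,2n)$, under one distribution.
\end{proof}

\subsection{Agnostic Case}
A set may now owe its large deviation mostly to a part that it shares with many other sets. We exclude this by truncation.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First let $d\ge2$ and $u\ge u_0:=(1-\gamma/2)m\ln(1/\tau)$. Take $p=3\tau/2$, $\kappa=p/(8m)$ and the family $\cF(p,u)$. We fix $\varepsilon$ first, and then take $c_d$ small enough that $\tau\le\varepsilon$ and $\lambda\le\min\{\varepsilon,\lambda_0\}$. All sets of the family have masses in $[\tau,2\tau]$.

Use the notation of Section~\ref{sec:agUB} with $\sigma=+1$, and write $r_A$ for the value of $r$ at $\mu(A)$. By \eqref{eq:taylor}, $r_A=(1+O_d(\varepsilon))\bar r$, where $\bar r=\sqrt{2u/(np)}$. Let $\Delta(F)=n\mu(F)-N(F)$ and
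\[
E_A=\{Z(A)\ge0\}=\{\Delta(A)\ge r_An\mu(A)\}.
\]
Each $E_A$ implies $U_\tau^+\ge u$. By Lemma~\ref{lem:bin}, $\Pr(E_A)\asymp\psi(u)$. Hence $\Sigma\ge c\Lambda(u)$.

\medskip\noindent\textbf{Step 1: truncation.}
Let $E'_A$ be the event that $E_A$ holds and
\begin{equation}\label{eq:trunc}
\Delta(A\cap B)\le r_An\mu(A\cap B)+\varepsilon\bar rnp\qquad\text{for all }B\sim A .
\end{equation}
The set $A\cap B$ is determined by which slots and tag are shared and by the vector $t$ of $B$. So there are at most $Cu^d$ distinct conditions.

Let $Q$ be obtained by rescaling $\mu$ on $A$ and on its complement so that $Q(A)=q(\mu(A))$. On $E_A$, the likelihood ratio $d\mu^n/dQ^n=e^{-u-\ell Z(A)}$ is at most $e^{-u}$. Under $Q^n$, the count $N(A\cap B)$ is binomial with mean $(1-r_A)n\mu(A\cap B)\le2np$. A binomial variable satisfies $\Pr(X\le\E X-x)\le e^{-x^2/(2\E X)}$, so each condition fails with $Q^n$-probability at most $e^{-\varepsilon^2u/2}$. Thus $\Pr(E_A\setminus E'_A)\le\zeta\Pr(E_A)$, where
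\[
\zeta=Cu^{d+1/2}e^{-\varepsilon^2u/2}.
\]
Since $u\ge u_0$, we have $\zeta\le\tau^c\le1/2$ when $c_d$ is small.

\medskip\noindent\textbf{Step 2: sets in different cells.}
Let $B\sim A$ and $f=f(A,B)\ge\gamma$. On $E'_A\cap E_B$, \eqref{eq:f} and \eqref{eq:trunc} give
\[
\Delta(B\setminus A)=\Delta(B)-\Delta(A\cap B)\ge(f-O_d(\varepsilon))\,\bar rnp .
\]
By the same binomial inequality, such a deficit has probability at most
\[
\exp\Big(-\frac{(f-O_d(\varepsilon))^2\,\bar r^2np}{2(f+O_d(\varepsilon))}\Big)\le e^{-u(f-\gamma/4)},
\]
provided $\varepsilon$ is small. The sets $A$ and $B\setminus A$ are disjoint, so \eqref{eq:Mal} yields $\Pr(E'_A\cap E_B)\le\Pr(E_A)e^{-u(f-\gamma/4)}$. By Lemma~\ref{lem:nb}, the sum over $B\sim A$ is at most $C\,\Pr(E_A)$.

\medskip\noindent\textbf{Step 3: sets in the same cell.}
Let $A=A_t$ and $B=A_{t'}$, and take $a,b,\xi$ as in \eqref{eq:inc}. By \eqref{eq:taylor}, the number $\rho=1-q'(\xi)$ lies in $[r_A/4,3r_A/4]$. Condition on $Z(A)=z\ge0$. Then $N(A\setminus B)$ has mean at most $na(1-r_A)$, and $N(B\setminus A)$ has mean in $[nb,2nb]$. So the conditional mean of $Z(B)-Z(A)$ is at most
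\[
n\big[(1-\rho)(b-a)+a(1-r_A)-b\big]=-n\big[\rho b+(r_A-\rho)a\big]\le-nr_A(a+b)/4 .
\]
Take $s=r_A/16\le\ell/2$. By \eqref{eq:mgf}, \eqref{eq:cell} and $r_A^2\ge u/(np)$,
\[
\Pr(Z(B)\ge0\mid Z(A)=z)\le\exp\big(sz+n(a+b)(2s^2-sr_A/4)\big)\le e^{\ell z/2}e^{-\|t-t'\|_1/128}.
\]
Lemma~\ref{lem:bin}(b) gives $\Pr(E_A\cap E_B)\le C\psi(u)e^{-\|t-t'\|_1/128}$. The sum over $t'$ is at most $C\,\Pr(E_A)$.

\medskip\noindent\textbf{Step 4: conclusion.}
Lemma~\ref{lem:second} now gives
\[
\Pr(U_\tau^+\ge u)\ge c\min\{1,\Lambda(u)\},\qquad\Pr(U_\tau^+<u)\le2\tau^c+C/\Lambda(u).
\]
The distribution does not depend on $u$. For $C_d$ large, the number $u_*$ from \eqref{eq:ustar} is at most $c_dn\tau$. On $[u_0,u_*]$ we have $\Lambda(u)\ge ce^{u_*-u}$. The first inequality at $u_0$ therefore covers all $u<u_0$ by monotonicity. Integrating the second gives
\[
\E(u_*-U^+_\tau)_+\le C+2u_*\tau^c+Cu_0e^{u_0-u_*}\le C .
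\]

For $d=1$, take the uniform distribution on $[0,1]$ and the single cell of sets $A_t=[0,p+tp/u)$, for integers $|t|\le\varepsilon u$. Put $E'_A=E_A$. Step 3 and Lemma~\ref{lem:second} give the tail bound for all $1\le u\le c_1n\tau$.
\end{proof}

\subsection{Growing Dimension}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:growing}]
Constants here are absolute, and $L$ is large. Put $t=L-3\ln L$. On each circle of $\cD_d^\circ$, choose $\lfloor1/(ma)\rfloor$ disjoint open arcs of mass $a$, with $a$ defined as follows.

For $W_n$, let $(1-a)^n=e^{-t}$, and call an arc \emph{good} if it contains no sample point. Since $a\le t/n$, each circle has at least $e^L/t$ arcs. The expected number of good ones is at least $L^2$.

For $U_\tau^+$, let $a=2\tau/m$, and define $x\in(0,1)$ by $n\kl(xa\|a)=t$. Call an arc good if it contains at most $nxa$ sample points. As $t/(na)\le1/C$, Lemma~\ref{lem:bin}(a) applies with $(a,t)$ in place of $(\tau,u)$. The expected number of good arcs on a circle is at least $c\psi(t)/\tau\ge L^2$.

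In both cases, \eqref{eq:Mal} shows that a circle has no good arc with probability at most $e^{-L^2}\le e^{-2L}$. By Markov's inequality, with probability at least $1-e^{-L}$ there are $m'\ge(1-e^{-L})m$ circles with a good arc. Pick one such arc on each. All arcs are shorter than a semicircle. So their union is an error set, given by the function $g$ of Lemma~\ref{lem:support} with the other circles omitted. Its mass is $m'a$.

In the first case, $nW_n\ge m'na\ge m't(1-t/n)$. In the second, $m'a\in[\tau,2\tau]$. Put $\varphi(x)=x\ln x-x+1$. From $\kl(xp\|p)=\int_{xp}^p\frac{y-xp}{y(1-y)}\,dy$ we get $p\varphi(x)\le\kl(xp\|p)\le p\varphi(x)/(1-p)$. Hence
\[
U_\tau^+\ge nm'a\,\varphi(x)\ge m'(1-a)t .
\]
Both lower bounds are at least $mL-Cd\ln L$.
\end{proof}

\end{document}
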